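# On identification of non-negative isotropic covariance functions via one local Karhunen–Loève eigenfunction on a convex polytope

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how much of a spatial covariance function is lost when a local Karhunen–Loève expansion is cut to a single term. Suppose that the subdomain is a convex polytope of dimension at least 2 and that the covariance function is continuous, isotropic and non-negative. We prove that the leading eigenfunction alone determines the correlation function at all lags up to the diameter of the subdomain. The leading eigenvalue then fixes the variance. Without non-negativity, two suitably chosen eigenpairs suffice. In the non-negative case, recovery is Hölder stable on any range of lags short of the diameter, given a bound on the variance. A consistent estimate of the leading eigenpair can then be converted to a valid covariance estimate that is uniformly consistent up to the diameter. Identification from the leading eigenpair fails on intervals and balls, and on centrally symmetric subdomains if isotropy is dropped.

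*Keywords*: Geostatistics; Identifiability; Isotropy; Karhunen–Loève expansion; Pompeiu problem

## 1. Introduction

Low rank representations of random fields are common in geostatistics. Chu *et al.* (2014) divided the spatial domain into translates of one subdomain and estimated the first $J$ Karhunen–Loève eigenpairs on that subdomain. Under isotropy, they averaged the resulting rank $J$ covariance by lag, and then applied the transformation of Hall and Patil (1994) and a taper. Their error bound for the rank $J$ estimate has a truncation term, which is controlled by letting $J$ grow. The main purpose of this paper is to determine whether the discarded terms carry any information about the covariance function that the retained terms do not.

For stationary time series, the analogous question concerns Toeplitz matrices. An extreme eigenvector locates the frequencies in the harmonic decomposition of Pisarenko (1973), but does not give their powers. Cybenko (1984) and Chu and Erbrecht (1994) studied symmetric Toeplitz matrices with prescribed eigenvectors, where one eigenvector leaves about half of the parameters free. In quantum physics, Qi and Ranard (2019) showed that one eigenvector generically determines a Hamiltonian in a finite dimensional local family.

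A second line of work concerns corners. Convex polytopes have the Pompeiu property, i.e. the Fourier transform of their indicator function vanishes on no sphere centred at the origin (Brown *et al.*, 1973; Williams, 1976); see Volchkov (2003) for local versions. Similarly, an acoustic source that is non-zero at a corner must radiate (Ikehata, 1999; Blåsten, 2018). In our terms, the results of the first two papers and the last two show that certain functions on a polytope cannot be annihilated by convolution with a Bessel kernel.

These results do not settle our question. The unknown kernel ranges over an infinite dimensional space, the eigenfunction equation holds only inside the subdomain, and the eigenfunction is not known explicitly. We are not aware of an earlier non-parametric identification result of this kind.

In this paper, we show that, on a convex polytope of dimension $d\ge2$, the leading eigenpair determines a continuous, non-negative, isotropic covariance function up to the diameter. No smoothness, genericity or parametric form is assumed. The result covers the exponential, Matérn and spherical models on squares and hexagons. Indeed, every convex body that tiles space by translation is a polytope (McMullen, 1980). The proof uses a vertex and a facet to confine the possible ambiguity to a finite dimensional space, on which the Laplacian acts up to a rank 1 correction. A corner argument then identifies this space. The strategy is modelled on the compactness and uniqueness argument of Bardos *et al.* (1992) in control theory.

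Section 2 sets out the model and Section 3 defines a covariance estimate that uses one eigenpair. Section 4 gives examples, including cases in which identification fails. The main results are stated in Section 5 and proved in Appendices A–E.

## 2. Random-field model

Let $\varepsilon(\cdot)$ be a zero-mean random field on $\mathbb R^d$ with $\mathrm{cov}\{\varepsilon(x),\varepsilon(y)\}=\gamma(|x-y|)$. Let $S$ be the unit sphere, $d\omega$ the uniform probability measure on $S$, and $B_r$ the open ball of radius $r$ about the origin. The class $\mathcal G$ of continuous isotropic covariance functions consists of the functions

$$g(h)=\int_{[0,\infty)}\Omega(\rho h)\,F(d\rho),\qquad \Omega(t)=\int_S e^{it\omega_1}\,d\omega, \tag{1}$$

where $F$ is a finite non-negative measure (Schoenberg, 1938). We identify a function $g$ of the lag with the radial function $g(|x|)$.

### 2.1. Local Karhunen–Loève expansion

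Let the subdomain $R$ be a compact convex set with non-empty interior $R^\circ$, volume $|R|$ and diameter $D$. For any continuous function $g$ on $[0,D]$, define

$$T_gf(x)=\int_R g(|x-y|)f(y)\,dy,\qquad x\in R .$$

The local expansion is $\varepsilon(x)=\sum_j\xi_j\varphi_j(x)$ for $x\in R$, where the $\xi_j$ are uncorrelated with variances $\lambda_1\ge\lambda_2\ge\dots$. The $\varphi_j$ are real and orthonormal, and satisfy $T_\gamma\varphi_j=\lambda_j\varphi_j$. They are continuous on $R$ when $\lambda_j>0$. Only the restriction of $\gamma$ to $[0,D]$ enters $T_\gamma$, so we confine attention to these lags.

### 2.2. Remote vertices

Suppose that $R$ is a polytope, and let $\Phi(x)=\max_{y\in R}|x-y|$. The maximum is attained at a vertex. We call a vertex $v$ *remote* if there are points $x\in R^\circ$, with $\Phi(x)$ arbitrarily close to $D$, for which $v$ is the only farthest vertex.

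Every convex polytope has a remote vertex, because there are finitely many vertices and the points with a single farthest vertex are dense. If $R$ is centrally symmetric, every end point of a diameter is remote, as is seen by taking $x$ near the opposite end point. Thus all vertices of a rectangle or a regular hexagon are remote.

## 3. Statistical inference

Let $(\tilde\lambda,\tilde\varphi)$ be an estimate of one eigenpair from $N$ observations. A reconstruction by a kernel of rank $J$ has $L^2(R\times R)$ error at least $(\sum_{j>J}\lambda_j^2)^{1/2}$, however good the estimates are. We instead regard the eigenfunction equation as a linear equation for the covariance function. For a tolerance $\epsilon_N>0$, consider the problem

$$\text{minimize } g(0)\quad\text{over } g\in\mathcal G,\quad\text{subject to }\ \|T_g\tilde\varphi-\tilde\lambda\tilde\varphi\|_{L^2(R)}\le\epsilon_N. \tag{2}$$

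In terms of $F$ in equation (1), the objective is linear and the constraint is convex and quadratic. Let $\tilde\gamma$ be any measurable choice of a feasible $g$ with $g(0)$ within $\epsilon_N$ of the infimum, and put $\tilde\gamma=0$ if there is no feasible $g$. This estimate is positive definite on $\mathbb R^d$ by construction.

## 4. Examples

### 4.1. Non-negative covariance functions

Suppose that $\gamma\ge0$ on $[0,D]$ and $\gamma(0)>0$. We recall the Perron–Frobenius argument. If $\varphi$ is an eigenfunction for $\lambda_1$, then so is $|\varphi|$, since its Rayleigh quotient is no smaller. If $\varphi(x)=0$, the equation for $|\varphi|$ at $x$ forces $\varphi$ to vanish near $x$. The zero set is therefore open and closed in $R$, and so it is empty. Two functions of constant sign cannot be orthogonal. Hence $\lambda_1>\lambda_2$, and we may take $\varphi_1>0$ on all of $R$, including its boundary.

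### 4.2. Balls, intervals and anisotropy

Let $\gamma$ be as in Section 4.1 and suppose that $R=-R$. Extend $\varphi_1$ by 0 outside $R$. As $\lambda_1$ is simple, $\varphi_1$ is even and its Fourier transform $\hat\varphi_1$ is real and even.

This transform has zeros $\zeta_n$ with $|\zeta_n|$ strictly increasing to $\infty$. Otherwise it would have constant sign outside a ball. Since $\varphi_1$ is bounded, Gauss summation would then show that $\hat\varphi_1$ is integrable, which is impossible because $\varphi_1$ jumps at the boundary of $R$.

Put $e_n(x)=\cos(\zeta_n\cdot x)$, so that $e_n*\varphi_1=0$, and consider

$$g=\gamma+\sum_n a_ne_n,\qquad a_n\ge0,\qquad |R|\sum_na_n<\lambda_1-\lambda_2 .$$

The covariance operator of $g$ on $R$ has the eigenpair $(\lambda_1,\varphi_1)$, and its norm on the orthogonal complement of $\varphi_1$ is less than $\lambda_1$. The $e_n$ are linearly independent near the origin. Thus an infinite dimensional family of stationary covariance functions shares the leading eigenpair, and isotropy cannot be dropped.

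If $R$ is a ball in any dimension $d\geq1$, then $\hat\varphi_1$ is radial and we may take $e_n(x)=\Omega(|\zeta_n||x|)$. The whole family is then isotropic. So, on a ball or an interval, the leading eigenpair never identifies a non-negative $\gamma$.

Excluding balls is not enough. Guo (2026) gave computer-assisted constructions of other convex bodies whose indicator transform vanishes on a sphere of radius $k$. On such a body, the covariance functions $1$ and $1+\Omega(kh)/2$ have the same leading eigenpair.

## 5. Theoretical aspect

We use the following conditions.

*Assumption 1.* The subdomain $R$ is a convex polytope in dimension $d\ge2$, and $\gamma\in\mathcal G$ with $\gamma(0)>0$.

*Assumption 2.* The pair $(\lambda,\varphi)$ is an eigenpair of $T_\gamma$ with $\lambda>0$, and $\varphi(v)\ne0$ at some remote vertex $v$.

*Assumption 3.* $\int_R\varphi\ne0$.

*Assumption 4.* As $N\to\infty$, $\epsilon_N\to0$ and $|\tilde\lambda-\lambda|+\|\tilde\varphi-\varphi\|_{L^2(R)}=o_p(\epsilon_N)$.

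By Section 4.1, assumptions 2 and 3 hold for the leading eigenpair whenever $\gamma\ge0$ on $[0,D]$. Assumption 4 is needed only in theorem 3. Any consistent estimate of the eigenpair satisfies it if $\epsilon_N$ decreases sufficiently slowly. We do not verify it for any particular estimate.

**Theorem 1.** Suppose that assumptions 1 and 2 hold. Let $g$ be a continuous function on $[0,D]$ such that $T_g\varphi=\lambda'\varphi$ for some real $\lambda'$. Then $g(h)-(\lambda'/\lambda)\gamma(h)$ is a polynomial in $h^2$ on $[0,D]$. If assumption 3 also holds, then

$$g=(\lambda'/\lambda)\,\gamma\quad\text{on }[0,D].$$

The competitor $g$ need not be non-negative or positive definite, and $\lambda'$ need not be its largest eigenvalue. Assumption 3 is necessary for the last conclusion, since without it a constant can be added to $\gamma$. We do not know whether the vertex condition in assumption 2 is necessary.

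**Corollary 1.** Suppose that assumption 1 holds.

(a) If $\gamma\ge0$ on $[0,D]$, then $\varphi_1$ determines $\gamma/\gamma(0)$ on $[0,D]$, and $(\lambda_1,\varphi_1)$ determines $\gamma$ on $[0,D]$.

(b) Whatever the sign of $\gamma$, there are indices $j_0$ and $j_1$, depending on $\gamma$, with the following property. If $g$ is continuous and $T_g\varphi_j=\lambda_j\varphi_j$ for $j=j_0$ and $j=j_1$, then $g=\gamma$ on $[0,D]$.

Part (b) applies to oscillating models, such as the sinusoidal covariance function in the simulations of Chu *et al.* (2014), when $d=2$ or $d=3$. Next, we show that the recovery is stable.

**Theorem 2.** Suppose that assumptions 1–3 hold, and let $r_0<D$ and $M<\infty$. There is a constant $C$, depending on $R,\gamma,\varphi,r_0$ and $M$, such that every $g\in\mathcal G$ with $g(0)\le M$ satisfies

$$\|g-\gamma\|_{L^2(B_{r_0})}\le C\,\|T_g\varphi-\lambda\varphi\|_{L^2(R)}^{\beta},\qquad \beta=\frac{(4d-5)(4d-4)}{(8d-2)(8d-7)}.$$

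Thus the loss of accuracy is polynomial. We make no claim that the exponent, which is $2/21$ in the plane, is optimal.

**Theorem 3.** Suppose that assumptions 1–4 hold. Then the estimate from problem (2) satisfies

$$\sup_{0\le h\le D}|\tilde\gamma(h)-\gamma(h)|=o_p(1),\qquad \|\tilde\gamma-\gamma\|_{L^2(B_{r_0})}=O_p(\epsilon_N^\beta)\quad\text{for each }r_0<D.$$

Theorem 3 uses a single eigenpair, and yet it has no truncation term.

## Appendix A: Fourier transform of an eigenfunction

Assumptions 1 and 2 are in force throughout the appendices, except in the proof of corollary 1. Write $\hat f(\xi)=\int e^{-ix\cdot\xi}f(x)\,dx$, and let $C$ denote a constant that may change from line to line. Write $\gamma(x)=\int e^{ix\cdot\zeta}\mu(d\zeta)$, where $\mu$ is finite and rotation invariant. Extend $\varphi$ by 0 outside $R$, and put $u=\lambda^{-1}\gamma*\varphi$. Then $\varphi=u1_R$ and

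$$\lambda u(x)=\int e^{ix\cdot\zeta}\hat\varphi(\zeta)\,\mu(d\zeta),\qquad \lambda\hat\varphi(\xi)=\int\hat1_R(\xi-\zeta)\hat\varphi(\zeta)\,\mu(d\zeta). \tag{3}$$

We use three standard facts.

*Spherical averages.* If $f\in L^2(\mathbb R^n)$ is supported in a fixed compact set, then $\hat f=\hat f*k$ for a fixed Schwartz function $k$, and so $|\hat f|^2\le C|\hat f|^2*|k|$. Summing over the unit lattice cubes $Q$ gives

$$\sum_Q\sup_Q|\hat f|^2\le C\|f\|_2^2 . \tag{4}$$

For $f=1_R$, the part of this sum over cubes that meet $\{|\xi|>T\}$ is at most $C/T$. This follows from $\int_{|\xi|>T}|\hat1_R|^2\le C/T$, which holds because $\|1_R(\cdot+y)-1_R\|_2^2\le C|y|$. A sphere meets a unit cube in a set of bounded area. Hence, for $n=d$, all $\xi$, all $\rho\geq0$ and $T\ge1$,

$$\int_S|\hat f(\xi-\rho\omega)|^2d\omega\le \frac{C\|f\|_2^2}{(1+\rho)^{d-1}},\qquad \int_{|\xi-\rho\omega|>T}|\hat1_R(\xi-\rho\omega)|^2d\omega\le \frac{C}{(1+\rho)^{d-1}T}. \tag{5}$$

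*The formula of Brion (1988).* Let $\Theta\subset S$ be the open, dense and symmetric set of directions that are orthogonal to no edge of $R$. For $\xi/|\xi|\in\Theta$,

$$\hat1_R(\xi)=\sum_{y}e^{-iy\cdot\xi}b_y(\xi),\qquad i^db_y(\xi)=\sum\frac{|\det(e_1,\dots,e_d)|}{(e_1\cdot\xi)\cdots(e_d\cdot\xi)}. \tag{6}$$

The first sum is over the vertices. The second is over a triangulation of the cone of $R$ at $y$ into cones spanned by edge vectors $e_1,\dots,e_d$. Thus $i^db_y$ is real, rational and homogeneous of degree $-d$. It is not identically 0, being positive inside the dual cone.

*Stationary phase* (Hörmander (1990), section 7.7). For $\chi\in C^\infty(S)$ and any $n$,

$$\int_S\chi(\theta)e^{it\theta\cdot\omega}d\theta=\sum_\pm e^{\pm it}\sum_{j<n}a_j^\pm(\omega)\,t^{-(d-1)/2-j}+O(t^{-n}), \tag{7}$$

uniformly in $\omega$ and in $t$ bounded away from 0. Every $t$-derivative of the remainder is also $O(t^{-n})$. The $a_j^\pm$ are smooth and supported in $\pm\,\mathrm{supp}\,\chi$. Moreover $a_0^\pm(\omega)=c_\pm\chi(\pm\omega)$, where $c_\pm$ depend only on $d$.

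**Lemma 1.**

(a) $|\hat\varphi(\xi)|\le C(1+|\xi|)^{-1}$.

(b) $\|\hat\varphi(\rho\,\cdot)\|_{L^2(S)}\le C(1+\rho)^{-d/2-1/4}$, and $\nabla u$ is Hölder continuous of order $1/4$.

(c) As $|\xi|\to\infty$, uniformly for $\xi/|\xi|$ in compact subsets of $\Theta$,

$$\hat\varphi(\xi)=\sum_y\varphi(y)e^{-iy\cdot\xi}b_y(\xi)+O(|\xi|^{-d-1/4}).$$

*Proof.* (a) The divergence theorem gives $|\hat1_R(\xi)|\le C(1+|\xi|)^{-1}$. Put $w_n(\xi)=\min(1+|\xi|,n)$ and $M_n=\sup w_n|\hat\varphi|<\infty$. Since $w_n(\xi)\le(1+|\xi-\zeta|)w_n(\zeta)$, equation (3) yields

$$\lambda M_n\le C\int w_n|\hat\varphi|\,d\mu\le C(1+T)\|\varphi\|_1\gamma(0)+C\mu(|\zeta|>T)M_n .$$

Choose $T$ so that the last term is at most $\lambda M_n/2$, and let $n\to\infty$. This proves part (a). It follows that $\int|\zeta||\hat\varphi|\,d\mu<\infty$, and so $u\in C^1$.

(b) Let $n_\Gamma$ and $m_\Gamma$ be the inward normal and the surface measure of a facet $\Gamma$. Then

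$$\nabla\varphi=1_R\nabla u+\sum_\Gamma n_\Gamma\,u\,m_\Gamma. \tag{8}$$

Let $\rho\geq1$. By inequality (5), the transform of the first term has mean square $O(\rho^{1-d})$ on $\rho S$.

The transform of $u\,m_\Gamma$ has modulus $|\hat f(\xi')|$, where $\xi'$ is the component of $\xi$ parallel to $\Gamma$ and $f\in L^2(\mathbb R^{d-1})$ has compact support. The part of $\rho S$ above a unit cube $Q\subset\mathbb R^{d-1}$ has area at most

$$2\rho^{1/2}\int_{Q\cap\{|\xi'|<\rho\}}(\rho-|\xi'|)^{-1/2}d\xi'\le C\rho^{1/2}.$$

By inequality (4), the mean square of this transform on $\rho S$ is $O(\rho^{3/2-d})$. Division by $\rho^2$ gives the stated bound. As $\mu$ is rotation invariant and $d\ge2$, we obtain $\int|\zeta|^{5/4}|\hat\varphi|\,d\mu<\infty$, which gives the Hölder continuity.

(c) Fix a compact set $\Theta_0\subset\Theta$. Choose $c\in(0,1/2)$ so that, for $\xi/|\xi|\in\Theta_0$, the points within $c|\xi|$ of $\xi$ have directions in a compact set $\Theta_1\subset\Theta$. Split the second integral in equation (3) into $I_1+I_2+I_3$, over $|\zeta|\le c|\xi|$, over $|\zeta-\xi|\le c|\xi|$ and over the rest.

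In $I_1$, use equation (6) and $b_y(\xi-\zeta)=b_y(\xi)+O(|\zeta||\xi|^{-d-1})$. Since $\int|\zeta||\hat\varphi|\,d\mu<\infty$,

$$I_1=\lambda\sum_yu(y)e^{-iy\cdot\xi}b_y(\xi)+O(|\xi|^{-d-1}).$$

For $I_2$ and $I_3$, apply the Cauchy–Schwarz inequality on each sphere $|\zeta|=\rho\ge c|\xi|$. Part (b) and the two inequalities (5) give

$$I_2=O(|\xi|^{-d+1/4}),\qquad I_3=O(|\xi|^{-d-1/4}).$$

Hence $\hat\varphi(\xi)=O(|\xi|^{-d+1/4})$ on every compact set of directions in $\Theta$, and in particular on $\Theta_1$. Inserting this bound in $I_2$, and using inequality (5) again, gives $I_2=O(|\xi|^{-d+1/4-(d-1)/2})=O(|\xi|^{-d-1/4})$. ∎

## Appendix B: Vertices, facets and wedges

We allow complex-valued distributions. For a bounded convex open set $U$, let $H^s(U)$ be the space of restrictions to $U$ of elements of the Sobolev space $H^s(\mathbb R^d)$. These spaces are compactly embedded in one another and satisfy the usual interpolation inequalities (Triebel, 2006).

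For real $\sigma$, put $s=\sigma-(d-1)/2$, and let $X^\sigma$ be the set of compactly supported radial distributions in $H^s(\mathbb R^d)$. For a compactly supported radial $\eta$, let $A\eta$ be its marginal on a line. This is the even distribution with $\widehat{A\eta}(\tau)=\hat\eta(\tau e)$ for any unit vector $e$. Polar co-ordinates show that

$$\eta\in X^\sigma\quad\text{if and only if}\quad A\eta\in H^\sigma(\mathbb R).$$

The Dirac mass $\delta_0$ belongs to $X^\sigma$ exactly when $\sigma<-1/2$. Away from the origin, we identify $\eta$ with its radial profile on $(0,\infty)$, which has the same local Sobolev regularity.

**Lemma 2.** Let $\chi\in C^\infty(S)$ be supported in $\Theta$, and put $c_\chi=\int_S\chi\, i^db_v\,d\omega$. For $\eta\in X^\sigma$, let

$$V(\rho)=\int_S\chi(\theta)(\eta*\varphi)(v+\rho\theta)\,d\theta .$$

Then $V^{(d)}-c_\chi\varphi(v)\eta\in H^{s+1/4}_{\rm loc}(0,\infty)$.

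*Proof.* Place $v$ at the origin. Put $q(\tau)=c\,\tau^{(d-1)/2}\hat\eta(\tau e)$, where $c$ is $(2\pi)^{-d}$ times the area of $S$. Then $\tau^sq\in L^2(1,\infty)$. As distributions in $\rho$,

$$V(\rho)=\int_0^\infty q(\tau)\tau^{(d-1)/2}\int_S\hat\varphi(\tau\omega)\int_S\chi(\theta)e^{i\rho\tau\theta\cdot\omega}\,d\theta\,d\omega\,d\tau .$$

The range $\tau\le1$ contributes a smooth function. Apply expansion (7) with $n$ large. Up to a function with any prescribed number of continuous derivatives,

$$V(\rho)=\sum_{\pm}\sum_{j<n}\rho^{-(d-1)/2-j}\int_1^\infty e^{\pm i\rho\tau}q(\tau)\tau^{-j}m_j^\pm(\tau)\,d\tau,\qquad m_j^\pm(\tau)=\int_Sa_j^\pm(\omega)\hat\varphi(\tau\omega)\,d\omega .$$

By lemma 1, part (c), $m_j^\pm=O(\tau^{-d})$. By expansion (7), each vertex other than $v$ contributes $O(\tau^{-d-1/2})$ to $m_0^\pm$. Therefore

$$m_0^\pm(\tau)=c_\pm c_\chi\varphi(v)(\pm i\tau)^{-d}+O(\tau^{-d-1/4}).$$

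If $m(\tau)=O(\tau^{-t})$, then $\int_1^\infty e^{\pm i\rho\tau}q(\tau)m(\tau)\,d\tau$ belongs to $H^{s+t}(\mathbb R)$. So, modulo $H^{s+1/4}_{\rm loc}$,

$$V^{(d)}(\rho)=c_\chi\varphi(v)\,\rho^{-(d-1)/2}\sum_\pm c_\pm\int_1^\infty e^{\pm i\rho\tau}q(\tau)\,d\tau .$$

The same expansion with $\chi\equiv1$, and with 1 in place of $\hat\varphi$, shows that the factor multiplying $c_\chi\varphi(v)$ equals $\eta(\rho)$ modulo $H^{s+1}_{\rm loc}$. ∎

For the next lemma, choose orthonormal co-ordinates $x=(x',t)$ in which a facet $\Gamma$ lies in $\{t=0\}$ and $t$ ranges over $[0,\ell]$ on $R$.

**Lemma 3.** Let $\chi\in C_c^\infty(\mathbb R^{d-1})$, and put $c_0=\int_\Gamma\chi u$. For $\eta\in X^\sigma$, let

$$G(t)=\int\chi(x')(\eta*\varphi)(x',t)\,dx'.$$

There is a constant $c_1$ such that $G'-c_0A\eta+c_1A\eta(\cdot-\ell)\in H^{\sigma+1/4}(\mathbb R)$.

*Proof.* Put $f=\widehat{A\eta}$. Then

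$$\hat G(\tau)=(2\pi)^{1-d}\int\hat\chi(-\xi')\,f\{(\tau^2+|\xi'|^2)^{1/2}\}\,\hat\varphi(\xi',\tau)\,d\xi'.$$

For $\tau\ge1$, the argument of $f$ exceeds $\tau$ by at most $\min(|\xi'|,|\xi'|^2/\tau)$. Hence

$$|f\{(\tau^2+|\xi'|^2)^{1/2}\}-f(\tau)|\le\frac{|\xi'|^2}{\tau}\int_0^{|\xi'|+1}(|f'|+|f''|)(\tau+y)\,dy .$$

As $A\eta$ has compact support, $\tau^\sigma f'$ and $\tau^\sigma f''$ belong to $L^2(1,\infty)$. The left-hand side, multiplied by $\tau^{\sigma+1}$, therefore has norm at most $C(1+|\xi'|)^{3+|\sigma|}$ in $L^2(1,\infty)$. The range $\tau\le-1$ is similar. Lemma 1, part (a), and Minkowski's inequality now give

$$(1+|\tau|)^{\sigma+2}(\hat G-fp)\in L^2(\mathbb R),\qquad p(\tau)=\int\chi(x')\varphi(x)e^{-i\tau t}\,dx .$$

Compute $i\tau p(\tau)$ from equation (8). The facet $\Gamma$ contributes $c_0$. A facet in $\{t=\ell\}$, if there is one, contributes $-c_1e^{-i\ell\tau}$. Each other term integrates $e^{-i\tau t}$ against a Hölder function of order $1/4$, over a polytope on which $t$ is not constant. Such a term is $O(|\tau|^{-1/4})$. Thus $i\tau p(\tau)=c_0-c_1e^{-i\ell\tau}+O(|\tau|^{-1/4})$, and the lemma follows. ∎

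We now fix the geometry. As $u(v)\ne0$, we may choose the origin of the co-ordinates $(x',t)$ at a relative interior point of a facet where $u\neq0$. Take $a\in(0,\ell/2)$ so small that the cylinder $Z=\{|x'|\le a,\ 0\le t\le a\}$ has three properties:

- $Z$ contains no vertex;
- $Z\cap\{t>0\}\subset R^\circ$;
- $u\ne0$ on $Z$.

Choose $x_1\in R^\circ$ with $|x_1-v|<a/3$. By strict convexity of balls, $\Phi<D$ at every point of $R$ other than a vertex. Since $v$ is remote, there is a point $x_0\in R^\circ$, with $v$ as its only farthest vertex, such that $r=\Phi(x_0)$ exceeds $a$, $\Phi(x_1)$ and $\max_Z\Phi$. The radius $r<D$ can be taken arbitrarily close to $D$. Put

$$U=\{x\in R^\circ:\Phi(x)<r\}.$$

This set is open and convex, and contains $x_1$ and $Z\cap\{t>0\}$. Near $x_0$ it coincides with $v+B_r$. The restriction of $\eta*\varphi$ to $U$ depends only on the restriction of $\eta$ to $B_r$.

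Let $Y^\sigma$ be the space of radial elements of $H^s(B_r)$. Averaging an extension over rotations and cutting it off shows that each is the restriction of an element of $X^\sigma$. Put $m=d/2+3/8$.

**Lemma 4.** Let $\sigma\in\{-19/8,-17/8,\dots,-5/8,-3/8\}$. Suppose that $\eta\in Y^\sigma$ and $\eta*\varphi\in H^m(U)$. Then $\eta-c\delta_0\in Y^{\sigma+1/4}$ for some constant $c$. We may take $c=0$ unless $\sigma=-5/8$.

*Proof.* Put $\sigma'=\sigma+1/4$, and extend $\eta$ to an element of $X^\sigma$.

First consider a lag $\rho_0\in[a/3,r]$. If $\rho_0<r$, convexity shows that $U$ contains a point at distance $\rho_0$ from $v$. If $\rho_0=r$, we use the description of $U$ near $x_0$. In either case, there are an open interval $I\ni\rho_0$ and an open cap of directions $\theta$ such that $v+\rho\theta\in U$ for all $\rho\in I\cap(0,r)$.

Shrink the cap so that it lies in $\Theta$ and $b_v$ has no zero on it. For a non-zero $\chi\ge0$ supported in the cap, $c_\chi\ne0$. On $I\cap(0,r)$, the function $V$ of lemma 2 is unchanged if $\eta*\varphi$ is replaced by an $H^m(\mathbb R^d)$ extension of its restriction to $U$. So $V$ agrees there with an element of $H^m_{\rm loc}(0,\infty)$. Since $m-d\ge s+1/4$, lemma 2 shows that $\eta$ agrees on $I\cap(0,r)$ with an element of $H^{s+1/4}_{\rm loc}(0,\infty)$.

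Let $\psi$ be a smooth radial function that equals 1 on $B_{a/2}$ and has compact support in $B_a$, and put $\eta_0=\psi\eta$. A partition of unity on $[a/3,r]$ gives

$$\eta=\eta_0+\eta_1\quad\text{on }B_r,\qquad \eta_1\in X^{\sigma'}.$$

Next consider the origin. Apply lemma 3 to $\eta_0+\eta_1$, with a non-zero $\chi\ge0$ supported in $\{|x'|<a\}$, so that $c_0\ne0$. We have $G\in H^m(0,a)$ with $m-1\ge\sigma'$, and $A\eta_1\in H^{\sigma'}$. Also $A\eta_0(\cdot-\ell)=0$ on $(0,a)$, because $a<\ell/2$. As $A\eta_0$ has compact support in $(-a,a)$, it follows that $A\eta_0$ agrees on $(0,\infty)$ with some compactly supported $k\in H^{\sigma'}(\mathbb R)$.

Choose $l\in\{0,1,2\}$ with $|\sigma'+l|<1/2$, and let $K$ be an $l$-fold primitive of $k$. Multiplication by $1_{(0,\infty)}$ is bounded on $H^t(\mathbb R)$ for $|t|<1/2$ (Strichartz, 1967). Hence $k_+=(1_{(0,\infty)}K)^{(l)}$ belongs to $H^{\sigma'}$, equals $k$ on $(0,\infty)$ and vanishes on $(-\infty,0)$.

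The distribution $A\eta_0-k_+-k_+(-\,\cdot)$ is even, is supported at 0 and belongs to $H^\sigma$. Since $\sigma>-5/2$, it is $c$ times the Dirac mass. Therefore $\eta_0-c\delta_0\in X^{\sigma'}$. If $\sigma>-1/2$, then $c=0$. If $\sigma'<-1/2$, then $\delta_0\in X^{\sigma'}$ and the term can be absorbed. Only $\sigma=-5/8$ remains. ∎

The next lemma is a form of the corner result of Blåsten (2018), who treated $d=2$ and $d=3$. We include a proof for all $d\geq2$.

**Lemma 5.** Let $W$ be the product of $\mathbb R^{d-2}$ and a closed planar sector of angle $\alpha\in(0,2\pi)$, with $\alpha\ne\pi$. Let $z\in\mathbb C$ and let $f$ be Hölder continuous. Suppose that, near the origin, a distribution $w$ satisfies $(\Delta+z)w=f1_W$ and vanishes outside $W$. Then $f(0)=0$.

*Proof.* By elliptic regularity, $w\in C^1$, and so $w(0)=0$. Thus $\Delta w=f_11_W$, where $f_1=f-zw$ is Hölder continuous and $f_1(0)=f(0)$. Let $E$ be the fundamental solution of the Laplacian. For a small fixed $\epsilon$, up to a harmonic function and an affine function,

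$$w(x)=\int_{W\cap B_\epsilon}\{E(x-y)-E(-y)-x\cdot\nabla E(-y)\}f_1(y)\,dy .$$

The range $|y|<2|x|$ contributes $O(|x|^2)$. Elsewhere the expression in braces is $\frac12x^{\rm T}\nabla^2E(y)x+O(|x|^3|y|^{-d-1})$. Replacing $f_1(y)$ by $f(0)$ costs a further $O(|x|^2)$. Hence

$$w(x)=L(x)+c\,f(0)\,Q(x)\log|x|+O(|x|^2),\qquad Q(x)=\int_{S\cap W}\{x\cdot x-d(x\cdot\omega)^2\}\,d\omega,$$

where $L$ is affine and $c\ne0$. Take the sector in the first two co-ordinates. The value of the polynomial $Q$ at $(1,i,0,\dots,0)$ is a non-zero multiple of $\int_0^\alpha e^{2i\vartheta}d\vartheta\neq0$. So $Q\ne0$ on some ray outside $W$. Along that ray $w=0$, which forces $f(0)=0$. ∎

Every vertex is a limit of relative interior points of faces of dimension $d-2$, these points being the vertices themselves when $d=2$. Near such a point, both $R$ and the closure of its complement are wedges of the type in lemma 5. The following consequence is obtained by the method of Brown *et al.* (1973) and Williams (1976).

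**Lemma 6.** Let $f=f_01_R$, where $f_0$ is Hölder continuous and non-zero at some vertex. For each complex $k\ne0$, the function $\hat f(k\omega)$ is not identically 0 on $S$, and $\Omega(k|\cdot|)*f\not\equiv0$.

*Proof.* Suppose that $\hat f(k\omega)=0$ on $S$. By analytic continuation, $\hat f$ vanishes on the quadric $\zeta\cdot\zeta=k^2$ in $\mathbb C^d$, which is smooth and connected. So $\hat f(\zeta)/(k^2-\zeta\cdot\zeta)$ is entire.

By theorem 7.3.2 of Hörmander (1990), this implies that $(\Delta+k^2)w=f$ has a compactly supported solution, whose support has the same convex hull as that of $f$. Thus $w=0$ outside $R$. This contradicts lemma 5 at a wedge point where $f_0\ne0$.

Finally, $\Omega(k|\cdot|)*f(x)=\int_Se^{ik\omega\cdot x}\hat f(k\omega)\,d\omega$. If this were identically 0, differentiation at $x=0$ would show that all moments of $\hat f(k\,\cdot)$ on $S$ vanish, and hence that $\hat f(k\,\cdot)=0$. ∎

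## Appendix C: Proof of theorem 1 and corollary 1

Define

$$\mathcal N=\{\eta\in Y^{-3/8}:\eta*\varphi=0\text{ on }U\}.$$

We show that $\mathcal N$ consists of polynomials.

*Step 1: finite dimension.* The set of $\eta\in Y^{-3/8}$ with $\eta*\varphi\in H^m(U)$ is complete in the graph norm. By lemma 4, it is contained in $Y^{-1/8}$. The closed graph theorem gives, on this set,

$$\|\eta\|_{Y^{-1/8}}\le C\{\|\eta\|_{Y^{-3/8}}+\|\eta*\varphi\|_{H^m(U)}\}. \tag{9}$$

The embedding of $Y^{-1/8}$ in $Y^{-3/8}$ is compact. So the closed unit ball of $\mathcal N$ is compact, and $\mathcal N$ has finite dimension.

*Step 2: action of the Laplacian.* Put $\kappa=\lambda\delta_0-\gamma$. Then

$$\kappa*\varphi=-\lambda u\,1_{\mathbb R^d\setminus R}. \tag{10}$$

Thus $\kappa*\varphi=0$ on $U$, although $\kappa\notin Y^{-3/8}$.

If $\eta\in\mathcal N$, then $\Delta\eta\in Y^{-19/8}$ and $(\Delta\eta)*\varphi=0$ on $U$. Repeated use of lemma 4 gives first $\Delta\eta\in Y^{-5/8}$, and then $\Delta\eta-c\delta_0\in Y^{-3/8}$ for some $c$. As $\gamma$ is continuous, it belongs to $Y^{-3/8}$, and so $\Delta\eta-(c/\lambda)\kappa\in\mathcal N$. Hence there are a linear map $L$ of $\mathcal N$ into itself and a linear functional $\alpha$ such that

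$$\Delta\eta=L\eta+\alpha(\eta)\kappa\quad\text{on }B_r .$$

*Step 3: identification of $\mathcal N$.* Take a basis $\eta_1,\dots,\eta_n$ of $\mathcal N$ in which $L$ is triangular, and suppose that $\eta_1,\dots,\eta_{j-1}$ are polynomials. Then

$$(\Delta+z)\eta_j=\alpha\kappa+P\quad\text{on }B_r, \tag{11}$$

where $z,\alpha\in\mathbb C$ and $P$ is a polynomial in $\mathcal N$. The polynomial $P*\varphi$ vanishes on $U$, and hence everywhere.

Away from the origin, equation (11) is a linear ordinary differential equation for the profile, whose right-hand side is continuous on $(0,\infty)$. So $\eta_j$ extends to a radial solution on $\mathbb R^d$. By equation (10), $w=\eta_j*\varphi$ satisfies

$$(\Delta+z)w=-\alpha\lambda u\,1_{\mathbb R^d\setminus R}.$$

Therefore $w$ is real analytic in $R^\circ$. It vanishes on $U$, and hence on $R^\circ$. Apply lemma 5 to the complement of $R$, at a wedge point near $v$ where $u\ne0$. This gives $\alpha=0$. Consequently $w$ is analytic on $\mathbb R^d$, so $w\equiv0$, and $\eta_j$ is smooth.

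Choose $l$ with $\Delta^lP=0$, and put $f=\Delta^l\eta_j$. Then $f$ is smooth and radial, $(\Delta+z)f=0$ and $f*\varphi\equiv0$. If $z\ne0$, then $f$ is a multiple of $\Omega(z^{1/2}|\cdot|)$, and lemma 6 gives $f=0$. If $z=0$, then $\Delta f=0$. In both cases $\Delta^{l+1}\eta_j=0$. A smooth radial function with this property is a polynomial in $|x|^2$, which completes the induction.

For a non-zero polynomial $P$, the terms of highest degree in $P*\varphi$ are those of $P$ multiplied by $\int\varphi$. Hence

$$\mathcal N=\{0\}\quad\text{under assumption 3}. \tag{12}$$

*Step 4: conclusion.* The continuous function $\eta=g-(\lambda'/\lambda)\gamma$ satisfies $\eta*\varphi=0$ on $R$. Its restriction to $B_r$ therefore belongs to $\mathcal N$. It is a polynomial in $|x|^2$, and it is 0 under assumption 3. As $r$ can be taken arbitrarily close to $D$, theorem 1 follows. ∎

Part (a) of corollary 1 follows from theorem 1 and Section 4.1. For part (b), let $v$ be a remote vertex. Mercer's theorem gives

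$$\sum_j\lambda_j\varphi_j(v)^2=\gamma(0)>0,\qquad \sum_j\lambda_j\Big(\int_R\varphi_j\Big)^2=\int|\hat1_R|^2\,d\mu .$$

The last integral is positive, by lemma 6 with $f=1_R$ and because $\hat1_R(0)>0$. So there are indices $j_0$ and $j_1$, with positive eigenvalues, such that $\varphi_{j_0}(v)\ne0$ and $\int\varphi_{j_1}\ne0$. Theorem 1, applied to $\varphi_{j_0}$, shows that $g-\gamma$ is a polynomial $P$ on $[0,D]$. Since $P*\varphi_{j_1}$ vanishes on $R$ and $\int\varphi_{j_1}\ne0$, we have $P=0$. ∎

## Appendix D: Proof of theorem 2

Take $r\ge r_0$. We first remove the lower order term from inequality (9), to obtain

$$\|\eta\|_{Y^{-1/8}}\le C\|\eta*\varphi\|_{H^m(U)}. \tag{13}$$

If this failed, there would be a sequence with $\|\eta_n\|_{Y^{-1/8}}=1$ and $\|\eta_n*\varphi\|_{H^m(U)}\to0$. A subsequence would converge in $Y^{-3/8}$ to an element of $\mathcal N$, which is 0 by result (12). This contradicts inequality (9).

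For $b\in L^2(S)$, put $\mathcal E_\rho b(x)=\int_Se^{i\rho\omega\cdot x}b(\omega)\,d\omega$. For any fixed ball $B$ and $t\ge0$,

$$\|\mathcal E_\rho b\|_{H^t(B)}\le C(1+\rho)^{t-(d-1)/2}\|b\|_{L^2(S)}.$$

For $t=0$ this is the dual of the first inequality (5). The general case follows by differentiation and interpolation.

Let $\eta=g-\gamma$. By equation (1), there is a signed measure $\nu$, with total variation at most $M+\gamma(0)$, such that

$$\eta=\int\mathcal E_\rho1\,\nu(d\rho),\qquad \eta*\varphi=\int\mathcal E_\rho\{\hat\varphi(\rho\,\cdot)\}\,\nu(d\rho).$$

Together with lemma 1, part (b), this gives

$$\|\eta\|_{H^{(d-1)/2}(B_r)}\le C,\qquad \|\eta*\varphi\|_{H^{d-1/4}(U)}\le C .$$

Put $\epsilon=\|T_g\varphi-\lambda\varphi\|_{L^2(R)}=\|\eta*\varphi\|_{L^2(R)}$. As $m<d-1/4$, interpolation yields $\|\eta*\varphi\|_{H^m(U)}\le C\epsilon^{(4d-5)/(8d-2)}$. By inequality (13), the same bound holds for the norm of $\eta$ in $H^{-1/8-(d-1)/2}(B_r)$. Interpolating this with the bound in $H^{(d-1)/2}(B_r)$ multiplies the exponent by $(4d-4)/(8d-7)$, and gives $\|\eta\|_{L^2(B_r)}\le C\epsilon^\beta$. ∎

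## Appendix E: Proof of theorem 3

For $g\in\mathcal G$, the operator norm of $T_g$ is at most $g(0)|R|$. By assumption 4, $\gamma$ is therefore feasible for problem (2) with probability tending to 1. It follows that, with probability tending to 1,

$$\tilde\gamma(0)\le\gamma(0)+\epsilon_N,\qquad \|T_{\tilde\gamma}\varphi-\lambda\varphi\|_{L^2(R)}\le2\epsilon_N .$$

The rate now follows from theorem 2.

For uniform consistency, it suffices to consider a deterministic sequence $g_n\in\mathcal G$ with $\limsup g_n(0)\le\gamma(0)$ and $\|T_{g_n}\varphi-\lambda\varphi\|_{L^2(R)}\to0$. Let $F_n$ be the corresponding measures in equation (1). Every subsequence has a further subsequence along which $F_n$ converges vaguely to a finite measure $F$, with covariance function $g$.

Since $d\ge2$, $\Omega(t)\to0$ as $t\to\infty$. Hence $g_n(h)\to g(h)$ for each $h>0$, and bounded convergence gives $T_g\varphi=\lambda\varphi$. By theorem 1, $g=\gamma$ on $[0,D]$. In particular, the total mass of $F$ is $\gamma(0)\ge\limsup g_n(0)$. No mass is lost in the limit, so $F_n$ converges weakly and $g_n\to\gamma$ uniformly on $[0,D]$ along the subsequence. The same therefore holds for the whole sequence. ∎
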